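\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Ball}{\mathfrak{B}}
\newcommand{\bfD}{\mathbf{D}^{(n)}}
\newcommand{\Hk}{\mathsf{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Posterior Contraction of Sparse Gaussian Processes\\ with Random Inducing Points in Besov Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse Gaussian process regression in which the inducing points follow a Poisson process and are inferred together with the regression function. Existing theory gives conditions under which a sparse Gaussian process is as accurate as the exact one. We show that it can be polynomially more accurate. For a stationary Mat\'ern kernel with fixed smoothness $\nu$ and fixed length scale, the posterior contracts over Besov balls $B^s_{p,q}([0,1]^d)$ at the nearly minimax rate $(\log n/n)^{s/(2s+d)}$ whenever $d(1/p-1/2)_+<s<2\nu+d$. The prior depends on neither the sample size nor the Besov class. On spatially inhomogeneous classes, no Gaussian prior attains this rate. Two lower bounds show what the gain depends on. With the squared exponential kernel the rate is polynomially suboptimal in every dimension, whatever priors are placed on the locations, the length scale and, under positive jitter, the amplitude. With the Mat\'ern kernel, the gain disappears when the variational trace correction is added to the likelihood.
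\end{abstract}

\section{Introduction}

Gaussian process (GP) regression is a standard tool for estimating an unknown function in machine learning and spatial statistics. It is the Bayesian model
\begin{equation*}
y_i\mid x_i,f\sim N(f(x_i),\sigma^2),\qquad f\sim \mathrm{GP}(0,a^2k),
\end{equation*}
where $a$ is an amplitude and $k$ is usually a Mat\'ern or squared exponential kernel. Exact inference has cubic cost in the sample size $n$. It is therefore common to replace the process by its conditional expectation given its values at a few \emph{inducing points}. This construction is known as the subset of regressors approximation (Qui\~nonero-Candela and Rasmussen, 2005) or the predictive process (Banerjee et al., 2008).

Any such method must decide how many inducing points to use and where to put them. Snelson and Ghahramani (2006) optimised the locations as parameters of a modified model, and noted that the result can fit some data better than the GP it approximates. Titsias (2009) treated them as variational parameters, which serve only to approach the exact posterior. Bauer et al.\ (2016) compared the two views. Guhaniyogi et al.\ (2011), Rossi et al.\ (2021) and Uhrenholt et al.\ (2021) placed point process priors on the locations. These works give algorithms and experiments, but no rates of convergence.

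The rate theory for sparse GPs takes the exact method as its benchmark. Rudi et al.\ (2015) showed that Nystr\"om subsampling retains the rates of kernel ridge regression. Burt et al.\ (2020) bounded the divergence between the variational and exact posteriors, and Nieman et al.\ (2022) showed that the two contract at the same rate if there are enough inducing variables. The benchmark itself has a known weakness. Over Besov classes with $p<2$, whose members may be smooth in one region and sharply peaked in another, linear estimators are polynomially suboptimal (Donoho and Johnstone, 1998). Agapiou and Wang (2024) deduced the same for all Gaussian priors, and Ro\v{c}kov\'a and Rousseau (2024) showed that common hierarchical GPs do not adapt locally. Priors known to adapt over such classes use wavelets (Agapiou and Castillo, 2024), deep networks (Lee and Lee, 2022) or B-splines with their own knots (Oh et al., 2026). Szab\'o et al.\ (2023) pursued local adaptation by fitting separately scaled GPs on subregions.

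In summary, one line of work shows that sparse GPs can match the exact GP, while another improves on the exact GP by building several scales into the prior. To our knowledge it has remained open whether learning the inducing points of a single stationary kernel can improve the rate of convergence. We answer this question. Our contributions are the following.

\begin{enumerate}
\item For every Mat\'ern kernel and in every dimension, Poisson inducing points and a heavy-tailed amplitude prior give the minimax rate over Besov balls, up to a logarithmic factor (Theorem~\ref{thm:matern}). The length scale is fixed and the noise variance is unknown. The result covers all smoothness levels below twice that of the kernel's reproducing kernel Hilbert space (RKHS). For $1\le p<2$ and $s>d/p$ the rate is polynomially faster than that of any exact GP, even one tuned with knowledge of the class.

\item For the squared exponential kernel the conclusion fails on each of these classes, even if the length scale is learned (Theorem~\ref{thm:se}). In dimensions one and two, learning the inducing points cannot improve on the rate of linear estimators at all.

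\item If the Mat\'ern model is fitted with the variational trace correction, it is again limited to the linear rate (Theorem~\ref{thm:vfe}). Thus the gain comes from using the sparse process as a model in its own right.
\end{enumerate}

The upper bound transfers a nonlinear approximation rate to a Poisson superposition of atoms through prior mass and entropy bounds, as Oh et al.\ (2026) do for univariate B-splines. Here all atoms have the same width, and finer scales must be produced by cancellation. We allocate centres to wavelets by the method of DeVore and Ron (2010), adding control of the coefficients and of the support for all $\nu>0$. Hangelbroek and Ron (2010) obtained optimal approximation by Gaussians with individual widths, and de Jonge and van Zanten (2010) showed that a common width suffices for H\"older classes. Our second result shows what is lost with a common width when $p<2$. It uses the classical low rank of Hankel matrices of exponential sums; Ma et al.\ (2025) use a related rank argument for Gaussian mixture densities.

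Section~\ref{sec:prelim} fixes the notation and assumptions, and Section~\ref{sec:model} defines the prior. Section~\ref{sec:results} states the results and Section~\ref{sec:conclusion} discusses their limits. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $\Omega=[0,1]^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for $\ell^p$ and $L^p$ norms. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For a signed measure, $\|\mu\|$ is its total variation. The $L^2$-Sobolev space of order $t\in\R$ on $\R^d$ is $H^t$, and $\calN(\epsilon,\calF,\cdot)$ is a covering number. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the fixed parameters of the model, the prior and the function class. They do not depend on $n$ or on the particular true function. Inequalities involving $n$ are asserted for large $n$.

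\subsection{Model Assumptions}
We observe independent pairs $\bfD=(x_i,y_i)_{i=1}^n$ with
\begin{equation*}
x_i\sim P_X,\qquad y_i\mid x_i\sim N(f_0(x_i),\sigma_0^2),
\end{equation*}
and write $\E_0$ for the corresponding expectation. We assume throughout:
\begin{enumerate}[label=(A\arabic*)]
\item $P_X$ has a density on $\Omega$ that is bounded above and away from zero.
\item $\sigma_0$ lies in a known interval $[\underline\sigma,\overline\sigma]$ with $0<\underline\sigma<\overline\sigma<\infty$.
\end{enumerate}
All upper and lower bounds use the loss
\begin{equation*}
\rho(f,g)=\Big(\int_\Omega \min\{1,|f-g|^2\}\,dx\Big)^{1/2}.
\end{equation*}
By the formula for the affinity of two normal laws, the Hellinger distance between the laws of one observation satisfies
\begin{equation}\label{eq:hell}
d_H\big((f,\sigma),(g,\sigma')\big)\asymp\rho(f,g)+|\sigma-\sigma'|,\qquad \sigma,\sigma'\in[\underline\sigma,\overline\sigma].
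\end{equation}

\subsection{Besov Space}
Let $\psi_I(x)=\psi^e(2^jx-l)$, with $I=(j,l,e)$ and $j\ge j_0$, be tensor-product Daubechies wavelets of sufficiently high order. The scaling functions are included at level $j_0$. For $g=\sum_I\theta_I\psi_I$, let $\theta_j$ collect the coefficients of level $j$. For $t\in\R$ and $0<p,q\le\infty$, the space $B^t_{p,q}(\R^d)$ has the equivalent quasi-norm
\begin{equation*}
\|g\|_{B^t_{p,q}}=\big\|\big(2^{j(t-d/p)}\|\theta_j\|_p\big)_{j\ge j_0}\big\|_q,
\end{equation*}
and $B^t_{2,2}=H^t$ (Triebel, 2006). We use two further standard facts (Triebel, 1983). Multiplication by a $C_c^\infty$ function is bounded on $B^t_{p,q}$, and $(1-\ell^2\Delta)^{\tau/2}$ maps $B^t_{p,q}$ isomorphically onto $B^{t-\tau}_{p,q}$.

Let $\Ball^s_{p,q}$ consist of the restrictions to $\Omega$ of a centred ball of fixed positive radius in $B^s_{p,q}(\R^d)$. Put
\begin{equation*}
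s'=s-d\,(1/p-1/2)_+ .
\end{equation*}
This is the smoothness of the class as measured in $L^2$.

\section{Sparse Gaussian processes with random inducing points}\label{sec:model}

We consider two stationary kernels with $k(0)=1$. The squared exponential kernel is $k(x)=\exp(-|x|^2/(2\ell^2))$. The Mat\'ern kernel of smoothness $\nu>0$ is
\begin{equation}\label{eq:matern}
k(x)=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-u}\exp\Big(-\frac{|x|^2}{4\ell^2u}\Big)\,du .
\end{equation}
Its Fourier transform is proportional to $(1+\ell^2|\omega|^2)^{-\tau/2}$, where $\tau=2\nu+d$, so its RKHS is $H^{\tau/2}$. For either kernel, $\|\cdot\|_k$ denotes the RKHS norm.

Given distinct points $Z=(z_1,\dots,z_N)$, let $k_Z(x)=(k(x-z_i))_{i\le N}$ and $K_Z=(k(z_i-z_j))_{i,j\le N}$. Fix $\eta\in[0,1]$. This is the \emph{jitter} that implementations add to the diagonal of $K_Z$. The inducing variables are the values at $Z$ of a $\mathrm{GP}(0,a^2k)$ process, plus independent noise of variance $a^2\eta$. The conditional expectation of the process given these variables is
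\begin{equation}\label{eq:sor}
f(x)=a\,k_Z(x)^\top(K_Z+\eta I)^{-1/2}\xi,\qquad \xi\sim N(0,I_N),
\end{equation}
with $f=0$ if $N=0$. Its covariance is dominated by $a^2k$, and
\begin{equation}\label{eq:rkhs}
\|f\|_\infty\le\|f\|_k\le a|\xi| .
\end{equation}
The discarded variance at $x$ is $a^2v_Z(x)$, where $v_Z(x)=1-k_Z(x)^\top(K_Z+\eta I)^{-1}k_Z(x)$.

Fix $A>0$ and let $\calX=[-A,1+A]^d$. The prior $\Pi$ is given by \eqref{eq:sor} and the following choices.
\begin{enumerate}[label=(P\arabic*)]
\item $N\sim\mathrm{Poi}(\lambda)$ for a fixed $\lambda>0$.
\item Given $N$, the points $z_i$ are independent and uniform on $\calX$.
\item Given $Z$, the amplitude satisfies $\Pi(a>u\mid Z)=(1+u/(N+1))^{-(N+1)}$ for $u>0$.
\item $\sigma$ is independent of the rest and has a positive continuous density on $[\underline\sigma,\overline\sigma]$.
\end{enumerate}
By (P1) and (P2), the inducing points form a homogeneous Poisson process. The law in (P3) is a version of the standard exponential law with polynomial tails.

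We write $\Pi(\cdot\mid\bfD)$ for the ordinary posterior. The variational treatment averages the log-likelihood over the discarded part of the process. It leads to the \emph{trace-corrected posterior}
\begin{equation}\label{eq:vfe}
d\Pi^{V}(\cdot\mid\bfD)\ \propto\ \exp\Big(-\frac{a^2}{2\sigma^2}\sum_{i=1}^nv_Z(x_i)\Big)\,d\Pi(\cdot\mid\bfD);
\end{equation}
see Titsias (2009), Hensman et al.\ (2015) and, for random $Z$, Rossi et al.\ (2021).

\section{Results}\label{sec:results}

\subsection{Posterior Contraction}
The minimax rate over $\Ball^s_{p,q}$ is $n^{-s/(2s+d)}$, while the rate of linear estimators is $n^{-s'/(2s'+d)}$ (Donoho and Johnstone, 1998). The usual minimax lower bound uses uniformly small functions, so it also applies to $\rho$. Agapiou and Wang (2024) showed in the white noise model that Gaussian priors cannot beat the linear rate. To compare in the same model and loss, we record the following version, proved in Appendix~\ref{app:vfe}.

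\begin{proposition}\label{prop:gp}
Let $1\le p<2$ and $s>d/p$. There is $c>0$ such that, for any sequence $\Pi_n$ of centred Gaussian priors on $C(\Omega)$, used with known $\sigma_0$,
\begin{equation*}
\liminf_{n\to\infty}\sup_{f_0\in\Ball^s_{p,q}}\E_0\,\Pi_n\big(\rho(f,f_0)>c\,n^{-s'/(2s'+d)}\mid\bfD\big)\ge c .
\end{equation*}
\end{proposition}

Our proofs use the following form of the standard argument. Write $\theta=(f,\sigma)$, and let $\Lambda_\theta$ be the likelihood ratio of $\bfD$ under $\theta$ and under the truth. Let $\calK$ be an event on which the Kullback--Leibler divergence from the truth, for one observation, is at most $\epsilon^2$. On $\calK$ we have $\E_0(-\log\Lambda_\theta)_+\le n\epsilon^2+1$. The inequalities of Jensen and Markov then show that, for $T>1$,
\begin{equation}\label{eq:evidence}
\int_\calK\Lambda_\theta\,d\Pi\ge\Pi(\calK)e^{-T(n\epsilon^2+1)}\quad\text{with probability at least }1-1/T .
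\end{equation}
Hence, for every event $B$ and test $\phi$,
\begin{equation}\label{eq:master}
\E_0\Pi(B\mid\bfD)\le\frac1T+\E_0\phi+\frac{e^{T(n\epsilon^2+1)}}{\Pi(\calK)}\int_B\E_\theta(1-\phi)\,d\Pi .
\end{equation}
In our model the divergence is at most $C(\|f-f_0\|_{L^2(\Omega)}^2+|\sigma-\sigma_0|^2)$. Upper bounds follow from \eqref{eq:master} with the tests of Ghosal et al.\ (2000). Lower bounds follow by taking $\phi=0$ and $B$ a small ball around the truth, as in Castillo (2008).

\subsection{Posterior Contraction with the Mat\'ern Kernel}

\begin{theorem}\label{thm:matern}
Let $k$ be the Mat\'ern kernel with any fixed $\nu,\ell>0$, let $\eta\in[0,1]$, and assume \textup{(P1)--(P4)}. Suppose that $0<p,q\le\infty$ and
\begin{equation}\label{eq:range}
d\,(1/p-1/2)_+<s<2\nu+d .
\end{equation}
Put $\epsilon_n=(\log n/n)^{s/(2s+d)}$. Then, for every $M_n\to\infty$,
\begin{equation*}
\sup_{f_0\in\Ball^s_{p,q}}\E_0\,\Pi\big(\rho(f,f_0)+|\sigma-\sigma_0|>M_n\epsilon_n\mid\bfD\big)\to0 .
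\end{equation*}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:matern}.
\end{proof}

\begin{corollary}
Let $f^F=\max\{-F,\min\{f,F\}\}$. Over those $f_0\in\Ball^s_{p,q}$ with $\|f_0\|_\infty\le F$, Theorem~\ref{thm:matern} holds with $\|f^F-f_0\|_{L^2(P_X)}$ in place of $\rho(f,f_0)$.
\end{corollary}

\begin{proof}
Use (A1) and $|f^F-f_0|\le\max\{1,2F\}\min\{1,|f-f_0|\}$.
\end{proof}

For example, take $d=2$, $p=1$ and $s=5/2$. The sparse GP with the exponential kernel ($\nu=1/2$) contracts at rate $(\log n/n)^{5/14}$, while no exact GP contracts faster than $n^{-3/10}$. For $d=1$, every Mat\'ern kernel gives the rate $(\log n/n)^{1/3}$ for functions of bounded variation, including those with jumps.

\begin{remark}\label{rem:lognormal}
One may replace (P3) by a log-normal law independent of $Z$, truncated at $e^{(\log n)^2}$, the super-polynomial scale used by Oh et al.\ (2026). Theorem~\ref{thm:matern} then holds with rate $\epsilon_n\sqrt{\log n}$; see the end of Appendix~\ref{app:matern}.
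\end{remark}

\subsection{Lower Bounds}
The Mat\'ern kernel \eqref{eq:matern} is a mixture of Gaussians of all widths. A small cluster of inducing points can cancel the wide components and leave the narrow ones. The squared exponential kernel has only one width, and the next theorem shows that this matters. Define
\begin{equation*}
\gamma=\frac{\min\{d,2\}}{s'}+\frac{(d-2)_+}{s}.
\end{equation*}

\begin{theorem}\label{thm:se}
Let $k$ be the squared exponential kernel, and let $1\le p<2$ and $s>d/p$. Assume \textup{(P1)} and \textup{(P4)}. Given $N$, let $(Z,a,\ell)$ have any law on $\calX^N\times(0,\infty)^2$ with distinct points, possibly depending on $n$. Suppose that
\begin{enumerate}[label=\textup{(\alph*)}]
\item $a$ follows \textup{(P3)}, or
\item $\eta>0$.
\end{enumerate}
Then, for every $m_n\to0$,
\begin{equation*}
\sup_{f_0\in\Ball^s_{p,q}}\E_0\,\Pi\big(\rho(f,f_0)>m_n\,n^{-1/(2+\gamma)}\mid\bfD\big)\to1 .
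\end{equation*}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:se}.
\end{proof}

Since $\gamma>d/s$, this rate is polynomially slower than minimax in every dimension. For $d\le2$ it is exactly the linear rate. The final result returns to the Mat\'ern kernel and changes only the likelihood.

\begin{theorem}\label{thm:vfe}
Take the kernel and prior of Theorem~\ref{thm:matern}, and let $1\le p<2$ and $s>d/p$. Then, for every $m_n\to0$,
\begin{equation*}
\sup_{f_0\in\Ball^s_{p,q}}\E_0\,\Pi^V\big(\rho(f,f_0)>m_n\,n^{-s'/(2s'+d)}\mid\bfD\big)\to1 .
\end{equation*}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:vfe}.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Learning the inducing points can make a sparse GP polynomially more accurate than every exact GP. A single stationary Mat\'ern kernel is enough for nearly minimax adaptation over Besov classes. The same construction fails with the squared exponential kernel, and it fails under the variational trace correction.

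Several questions remain. We have not shown that the logarithm in Theorem~\ref{thm:matern} is necessary, nor given an upper bound matching Theorem~\ref{thm:se}. The results concern the posterior distribution and say nothing about the mixing time of a sampler. The model of Snelson and Ghahramani (2006), which turns the discarded variance into observation noise, is not covered by our theorems.

\appendix
\section*{Appendix}

\section{Preliminaries}

\subsection{Sieve Construction}
Let $\calF_n(t)$ be the set of functions $f=\sum_{i\le N}c_ik(\cdot-z_i)$, with $N\ge0$ and $z_i\in\calX$, such that
\begin{equation*}
N\log(n+\|f\|_k)\le t .
\end{equation*}
For the squared exponential kernel we take the union over all $\ell>0$. No separation of the points is imposed.

\subsection{Test Functions}\label{app:test}
In the lower bounds, $1\le p<2$ and $s>d/p$, so that $d/2<s'<s<2s'$. Let $\zeta=\zeta_n$ satisfy $n^{-1/2}\le\zeta\le n^{-\alpha}$ for some $\alpha>0$. Choose $h_1\asymp\zeta^{1/s}$ and $h_2\asymp\zeta^{1/s'}$ with $1/(8h_1)$ and $1/h_2$ integers, and put $b=\zeta h_2^{-d/2}$. Then
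\begin{equation}\label{eq:scales}
h_1^2\lesssim h_2\le h_1,\qquad b\to0,\qquad h_2^{-d}\lesssim n^{d/(2s')}=o(n).
\end{equation}
Fix a smooth $\varphi:\R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. Let $(\varsigma_l)_{l\ge0}$ be the Rudin--Shapiro signs. For every interval $J$ of nonnegative integers they satisfy (see Balister, 2019)
\begin{equation}\label{eq:rs}
\sup_{\omega}\Big|\sum_{l\in J}\varsigma_le^{\mathrm{i}l\omega}\Big|\le C\sqrt{|J|}.
\end{equation}
For a multi-index put $\varsigma_l=\prod_i\varsigma_{l_i}$. With $\mathbf 1=(1,\dots,1)$, define an oscillating function and a spike,
\begin{equation*}
f^{(1)}(x)=\zeta\sum_{l\in\{0,\dots,1/(4h_1)-1\}^d}\varsigma_l\,\varphi\Big(\frac{x-\mathbf 1/8}{h_1}-l\Big),\qquad
f^{(2)}(x)=b\,\varphi\Big(\frac{x-\frac34\mathbf 1}{h_2}\Big).
\end{equation*}
Both have $L^2$ norm at most $\zeta$. By the usual scaling, their Besov norms are $O(\zeta h_1^{-s})$ and $O(\zeta h_2^{-s'})$. We take the constants in $h_1,h_2$ large enough that $f^{(1)}+f^{(2)}$ and all translates of $f^{(2)}$ belong to $\Ball^s_{p,q}$.

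\section{Auxiliary Lemmas}

The first two lemmas apply to both kernels.

\begin{lemma}\label{lem:tail}
Assume \textup{(P1)} and \textup{(P3)}. For each $\alpha>0$ there is $c>0$ such that $\Pi(f\notin\calF_n(t))\le e^{-ct}$ for $n^\alpha\le t\le n$.
\end{lemma}

\begin{proof}
The Poisson bound $\Pi(N>x)\le(e\lambda/x)^x$ shows that $N\le t/(4\log n)$ except with probability $e^{-ct}$. For such $N$, we have $|\xi|\le n$ except with probability $e^{-n}$. On these events \eqref{eq:rkhs} gives
\begin{equation*}
N\log(n+\|f\|_k)\le2N\log n+(N+1)\log\big(1+a/(N+1)\big).
\end{equation*}
The last term is standard exponential by (P3), so it exceeds $t/2$ with probability $e^{-t/2}$.
\end{proof}

\begin{lemma}\label{lem:lattice}
In the setting of Section~\ref{app:test}, fix $c_0>0$ and put $c_1=2^{d+1}c_0^2$. Let $\delta\ge h_2$, let $U$ be a cube of side $\delta/2$, and write $G(x_0)=(x_0+\delta\mathbb Z^d)\cap\Omega$. If $\rho(f,f_0)\le c_0\zeta$, then at least half of the points $x_0\in U$, by volume, satisfy
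\begin{equation}\label{eq:good}
\sum_{x\in G(x_0)}|f(x)-f_0(x)|^2\le c_1\zeta^2\delta^{-d}<1 .
\end{equation}
\end{lemma}

\begin{proof}
The average over $U$ of $\sum_{G(x_0)}\min\{1,|f-f_0|^2\}$ is at most $(2/\delta)^d\rho(f,f_0)^2$. By Markov's inequality, this sum is at most $c_1\zeta^2\delta^{-d}\le c_1b^2<1$ on half of $U$. There the truncation is inactive.
\end{proof}

In the rest of this section $k$ is the Mat\'ern kernel. Fix an integer $R>2\nu+2d+2$, and take wavelets with at least $R$ vanishing moments.

\begin{lemma}\label{lem:local}
Let $\mu$ be a signed measure on a cube of side $\delta$ that contains $x_0$. If $\mu$ annihilates all polynomials of degree less than $R$, then
\begin{equation*}
|k*\mu(x)|\lesssim\|\mu\|\,\delta^{2\nu}\,(1+|x-x_0|/\delta)^{-2d-2}.
\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{eq:matern}, $k=\int_0^\infty g(\cdot/t)\,w(t)\,dt/t$, where $g$ is a fixed Gaussian and $0\le w(t)\lesssim t^{2\nu}$. Put $r=|x-x_0|$ and $D=2d+2$. For $t\le\delta$, the decay of $g$ gives $|g(\cdot/t)*\mu(x)|\lesssim\|\mu\|(1+r/\delta)^{-D}$. For $t>\delta$, Taylor's theorem gives
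\begin{equation*}
|g(\cdot/t)*\mu(x)|\lesssim\|\mu\|(\delta/t)^R(1+r/t)^{-D}\le\|\mu\|(\delta/t)^{R-D}(1+r/\delta)^{-D}.
\end{equation*}
Integrate against $t^{2\nu}dt/t$ and use $R-D>2\nu$.
\end{proof}

The inverse of convolution with $k$ is nonlocal unless $\tau$ is an even integer. The next lemma shows that sources near $\Omega$ nevertheless suffice. Let $\calX'=[-A/2,1+A/2]^d$.

\begin{lemma}\label{lem:source}
Assume \eqref{eq:range} and put $\bar p=\min\{p,2\}$. Every $f_0\in\Ball^s_{p,q}$ equals $k*g$ on $\Omega$ for a distribution $g$ supported in $\calX'$ with $\|g\|_{B^{s-\tau}_{\bar p,\infty}}\lesssim1$.
\end{lemma}

\begin{proof}
Multiply an extension of $f_0$ by a cutoff. By H\"older's inequality on each wavelet level, and since $s'>0$, the product is bounded in $B^s_{\bar p,\infty}$ and in $L^2$. It therefore equals $k*g_0$ with $g_0$ bounded in $B^{s-\tau}_{\bar p,\infty}$ and in $H^{-\tau}$.

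Choose $\chi_1,\chi\in C_c^\infty(\operatorname{int}\calX')$ with $\chi_1=1$ near $\Omega$ and $\chi=1$ near the support of $\chi_1$. Away from the origin, $k$ is smooth and its derivatives decay exponentially. Thus $\chi_1(x)k(x-y)(1-\chi(y))$ is a Schwartz function of $(x,y)$. It follows that $u=\chi_1\,k*((1-\chi)g_0)$ is bounded in $H^\tau$, and $f_0=k*(\chi g_0)+u$ on $\Omega$.

We claim that
\begin{equation}\label{eq:dual}
\|v\|_{H^{-\tau}}\lesssim\|k*v\|_{L^2(\calX')}\qquad\text{for all $v\in H^{-\tau}$ supported in $\Omega$.}
\end{equation}
We have $\|v\|_{H^{-\tau}}\asymp\|k*v\|_2\lesssim\|k*v\|_{L^2(\calX')}+\|(1-\chi)\,k*(\chi_1v)\|_2$. The last operator has a Schwartz kernel, so it is compact. If \eqref{eq:dual} failed, a subsequence of normalised counterexamples would therefore converge to some $v\ne0$ with $k*v=0$ on $\calX'$. Then $k*v=(1-\chi)\,k*(\chi_1v)$ is a Schwartz function, and so is $v$. The supports of $v$ and $k*v$ are disjoint, so $\int\hat k|\hat v|^2=0$. This contradicts $\hat k>0$.

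By \eqref{eq:dual}, the functional $(k*v)|_{\calX'}\mapsto\langle v,u\rangle$ is well defined and bounded. It is represented by some $g_1\in L^2(\calX')$ with $\|g_1\|_2\lesssim1$, and then $k*g_1=u$ on $\Omega$. Since $g_1$ has bounded support and $s<\tau$, it is bounded in $B^{s-\tau}_{\bar p,\infty}$. Take $g=\chi g_0+g_1$.
\end{proof}

\begin{lemma}\label{lem:approx}
Assume \eqref{eq:range}. For every $f_0\in\Ball^s_{p,q}$ and integer $J\ge1$ there is $f^*=\sum_{i\le N}c_i^*k(\cdot-z_i^*)$, with $z_i^*\in\calX$, such that
\begin{equation*}
N\lesssim2^{Jd},\qquad\|f^*-f_0\|_{L^2(\Omega)}\lesssim2^{-Js},\qquad\|c^*\|_1\le2^{CJ}.
\end{equation*}
\end{lemma}

\begin{proof}
Expand $g=\sum_I\theta_I\psi_I$ from Lemma~\ref{lem:source}. Each $\psi_I$ is supported in a cube $Q_I$ of side $C2^{-j}$. Choose $j_0$ so that $Q_I\subset\calX$ whenever $\theta_I\ne0$. There are $O(2^{jd})$ such indices at level $j$. Put $\beta_I=2^{-j(\tau+d/2)}|\theta_I|$. By H\"older's inequality,
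\begin{equation}\label{eq:beta}
\|\beta_j\|_r\lesssim2^{-j(s+d/2-d/r)},\qquad0<r\le\bar p .
\end{equation}

Given an integer $m_I\ge1$, split $Q_I$ into $m_I^d$ equal cubes, of side $\delta\asymp2^{-j}/m_I$. In each cube take a regular tensor grid of $R^d$ nodes. Give each node the weight obtained by integrating $\psi_I$ against its Lagrange polynomial over that cube. Call the resulting discrete measure $\mu_I$. The contribution of each cube to $\psi_I\,dx-\mu_I$ annihilates polynomials of degree less than $R$ and has total variation $O(\delta^d)$. Apply Lemma~\ref{lem:local} to each cube, and use half of the decay exponent to sum over the cubes. This gives
\begin{equation}\label{eq:atom}
|k*\psi_I(x)-k*\mu_I(x)|\lesssim2^{-j\tau}\max\{1,m_I\}^{-\tau}(1+|2^jx-l|)^{-d-1}.
\end{equation}
For $m_I=0$ set $\mu_I=0$. Then \eqref{eq:atom} still holds, by Lemma~\ref{lem:local} for wavelets and by the decay of $k$ for scaling functions.

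Let $t=2^{-J(s+d/2)}$ and $r_0=d/(\tau+d/2)$. Condition \eqref{eq:range} says that
\begin{equation}\label{eq:exponents}
r_0(s+d/2)<d<\bar p\,(s+d/2).
\end{equation}
Choose $m_I=\lfloor(\beta_I/t)^{r_0/d}\rfloor$ and $f^*=\sum_I\theta_I\,k*\mu_I$. Define
\begin{equation*}
S_j=\sum_{I\text{ of level }j}\min\{(\beta_I/t)^2,(\beta_I/t)^{r_0}\}.
\end{equation*}
Level $j$ uses $O(S_j)$ nodes. By \eqref{eq:atom} and the Cauchy--Schwarz inequality, its squared $L^2$ error is at most
\begin{equation*}
C\sum_{I\text{ of level }j}\beta_I^2\max\{1,m_I\}^{-2\tau}\lesssim t^2S_j,
\end{equation*}
where we used $2-2\tau r_0/d=r_0$. For $r\in\{r_0,\bar p\}$, \eqref{eq:beta} gives
\begin{equation*}
S_j\le(\|\beta_j\|_r/t)^r\lesssim2^{Jd}\,2^{(J-j)(r(s+d/2)-d)} .
\end{equation*}
Take $r=r_0$ for $j\le J$ and $r=\bar p$ for $j>J$. By \eqref{eq:exponents}, $S_j\lesssim2^{Jd-c|j-J|}$. Hence $N\lesssim2^{Jd}$, and the total error is at most $Ct\sum_j\sqrt{S_j}\lesssim2^{-Js}$.

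Finally, $m_I\ge1$ requires $t\le\beta_I\lesssim2^{-js'}$, and so $j\le CJ$. Since $\|\mu_I\|\lesssim2^{-jd}$, the bound on $\|c^*\|_1$ follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:matern}}\label{app:matern}

\begin{proposition}\label{prop:entropy}
For $\log n\le t\le n$, we have $\log\calN(1/n,\calF_n(t),\|\cdot\|_2)\lesssim t$.
\end{proposition}

\begin{proof}
Fix $1\le N\le t/\log n$ and let $B=e^{t/N}\ge n$. A member of the sieve with $N$ terms is $f=k*g$, where $g=\sum_ic_i\delta_{z_i}$ and $\|g\|_{H^{-\tau/2}}\asymp\|f\|_k\le B$. Let $\phi_{Jl}$ be the $L^2$-normalised scaling functions of level $J$, and put $g_J=\sum_l\langle g,\phi_{Jl}\rangle\phi_{Jl}$. The wavelet characterisation of Sobolev norms gives
\begin{equation*}
\|f-k*g_J\|_2\lesssim\|g-g_J\|_{H^{-\tau}}\lesssim2^{-J\tau/2}B .
\end{equation*}
Thus $\|f-k*g_J\|_2\le1/(4n)$ for some $J\lesssim\log B$.

A coefficient $\langle g,\phi_{Jl}\rangle$ vanishes unless the support of $\phi_{Jl}$ contains some $z_i$. Hence at most $CN$ coefficients are nonzero, their indices lie in a fixed set of size $C2^{Jd}$, and each is at most $C2^{J\tau/2}B$ in modulus. Round them to multiples of $c/n^2$. As convolution with $k$ is bounded on $L^2$, this changes $k*g_J$ by at most $1/(4n)$. The number of rounded functions is at most $B^{CN}=e^{Ct}$. Sum over $N$ and add the zero function.
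\end{proof}

\begin{proposition}\label{prop:mass}
Uniformly over $f_0\in\Ball^s_{p,q}$,
\begin{equation*}
\Pi\big(\|f-f_0\|_{L^2(\Omega)}\le C\epsilon_n,\ |\sigma-\sigma_0|\le\epsilon_n\big)\ge e^{-Cn\epsilon_n^2}.
\end{equation*}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:approx} with $2^{Jd}\asymp(n/\log n)^{d/(2s+d)}$. Adding zero terms if necessary, we obtain $f^*$ with $N_*$ terms, where $N_*\log n\asymp n\epsilon_n^2$. It satisfies $\|f^*-f_0\|_{L^2(\Omega)}\lesssim\epsilon_n$ and $\|c^*\|_1\le n^K$ for a constant $K$.

By \eqref{eq:matern}, $k$ is H\"older continuous. Hence there is $K'$ such that $\|k_Z^\top c^*-f^*\|_\infty\le1/n$ whenever $\max_i|z_i-z_i^*|\le n^{-K'}$. By (P1)--(P3), the event
\begin{equation*}
N=N_*,\qquad\max_i|z_i-z_i^*|\le n^{-K'},\qquad n^K\le a\le2n^K
\end{equation*}
has probability at least $e^{-CN_*\log n}$.

On this event put $\xi^*=a^{-1}(K_Z+\eta I)^{1/2}c^*$, so that $|\xi^*|^2\le2\|c^*\|_1^2/a^2\le2$. By \eqref{eq:rkhs}, $\|f-k_Z^\top c^*\|_\infty\le a|\xi-\xi^*|$. This is at most $1/n$ with conditional probability at least $e^{-CN_*\log n}$. Finally, (P4) contributes a factor of order $\epsilon_n$.
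\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matern}]
Fix $T>1$. Let $\calK$ be the event in Proposition~\ref{prop:mass}. Then the factor in front of the integral in \eqref{eq:master} is at most $e^{CTn\epsilon_n^2}$. By Lemma~\ref{lem:tail}, there is $C_T$ such that $\Theta_n=\calF_n(C_Tn\epsilon_n^2)\times[\underline\sigma,\overline\sigma]$ satisfies $\Pi(\Theta_n^c)\le e^{-2CTn\epsilon_n^2}$.

By Proposition~\ref{prop:entropy} and \eqref{eq:hell}, $\log\calN(\epsilon_n,\Theta_n,d_H)\lesssim C_Tn\epsilon_n^2$. Under this entropy bound, Theorem~7.1 of Ghosal et al.\ (2000) provides tests $\phi_n$ for which both $\E_0\phi_n$ and $\E_\theta(1-\phi_n)$ are at most $e^{-cM_n^2n\epsilon_n^2}$, for all $\theta\in\Theta_n$ at Hellinger distance more than $M_n\epsilon_n$ from the truth. Therefore \eqref{eq:master} bounds the expected posterior mass outside this Hellinger ball by $1/T+o(1)$, uniformly in $f_0$. Let $T\to\infty$ and use \eqref{eq:hell}.
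\end{proof}

For the prior of Remark~\ref{rem:lognormal}, the interval $[n^K,2n^K]$ has mass at least $e^{-C(\log n)^2}$, so Proposition~\ref{prop:mass} is unchanged. For $C_T$ large, we have $N\le C_Tn\epsilon_n^2/\log n$ and $|\xi|\le n$ outside an event of probability $e^{-2CTn\epsilon_n^2}$. These bounds imply $f\in\calF_n(2C_Tn\epsilon_n^2\log n)$. The same proof then gives the rate $\epsilon_n\sqrt{\log n}$.

\section{Proof of Theorem~\ref{thm:se}}\label{app:se}

In this section $k$ is squared exponential, $f_0=f^{(1)}+f^{(2)}$, and constants do not depend on $Z$, $a$ or $\ell$. The constant $c_0$ of Lemma~\ref{lem:lattice} is taken sufficiently small. Given $\ell$, define
\begin{equation*}
\delta_0=\min\{h_1,\max\{\ell,h_2\}\},\qquad m=\lfloor h_1/\delta_0\rfloor,\qquad\delta=h_1/m\in[\delta_0,2\delta_0].
\end{equation*}
Since $h_2\le\delta\le h_1$, the definition of $\gamma$ gives
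\begin{equation}\label{eq:gamma}
\delta^{-d}(\delta/h_2)^2\gtrsim\zeta^{-\gamma}.
\end{equation}
We show that fitting $f^{(2)}$ forces the logarithm of the RKHS norm to be at least of order $(\delta/h_2)^2$, while fitting $f^{(1)}$ requires at least of order $\delta^{-d}$ inducing points.

\begin{lemma}\label{lem:spike}
If $f$ belongs to the RKHS and $\rho(f,f_0)\le c_0\zeta$, then $L=\log(n+\|f\|_k)$ satisfies $L\gtrsim(\delta/h_2)^2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:lattice} with spacing $h_2$ and $U=\frac34\mathbf 1+h_2[1/4,3/4]^d$. It gives $x_0$ such that, with $e_1$ the first coordinate vector,
\begin{equation*}
\sum_{|j|h_2\le1/8}\big|f(x_0+jh_2e_1)-b\,1\{j=0\}\big|^2\le c_1b^2 .
\end{equation*}
By the spectral representation and the Cauchy--Schwarz inequality, $f$ is entire and $|f(x+\mathrm{i}y)|\le\|f\|_k\exp(|y|^2/\ell^2)$. Put $w=\min\{\ell\sqrt L,1/8\}$. The function $u\mapsto f(x_0+ue_1)$ is bounded by $e^{(1+e^2)L}$ on the complex disc $|u|\le ew$. By Cauchy's estimates, its Taylor polynomial $P$ of degree $\lceil12L\rceil$ has error at most $e^{-3L}\le n^{-3}$ on $[-w,w]$.

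Let $j_*=\lfloor w/(2h_2)\rfloor$. The matrix $(P((i+j)h_2))_{|i|,|j|\le j_*}$ has rank at most $12L+2$. Its squared Frobenius distance from the matrix $(b\,1\{i+j=0\})$ is at most
\begin{equation*}
(2j_*+1)\big(2c_1b^2+2n^{-6}/h_2\big)\le(2j_*+1)b^2/2 .
\end{equation*}
All singular values of the latter matrix equal $b$. The Eckart--Young theorem therefore gives $12L+2\ge j_*+1/2\ge w/(4h_2)$. Hence $L\gtrsim\min\{(\ell/h_2)^2,1/h_2\}$. The claim follows from $L\ge1$, the definition of $\delta$, and $h_1^2\lesssim h_2$.
\end{proof}

Let $M=1/(8\delta)$, which is an integer multiple of $m$, and let $U=(1/8+h_1/4)\mathbf 1+[0,\delta/2]^d$. For $x_0\in U$ and $i\in\{0,\dots,M-1\}^d$, put $X_i=x_0+2\delta i\in[1/8,1/2]^d$. Define
\begin{equation*}
\Hk[g]_{ij}=g\Big(\frac{X_i+X_j}2\Big)\,w_{i-j},\qquad w_l=\exp\Big(-\frac{\delta^2|l|^2}{2\ell^2}\Big).
\end{equation*}
By the parallelogram law,
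\begin{equation}\label{eq:rankone}
\Hk[k(\cdot-z)]_{ij}=V_{iz}V_{jz},\qquad V_{iz}=\exp\Big(-\frac{|X_i-z|^2}{4\ell^2}\Big).
\end{equation}
Thus $\Hk[f]$ has rank at most $N$ when $f$ is a combination of $N$ translates of $k$.

\begin{lemma}\label{lem:rank}
If $x_0\in U$ and $f$ satisfy \eqref{eq:good}, then $\Hk[f]$ has at least $c\delta^{-d}$ singular values larger than $c\zeta$.
\end{lemma}

\begin{proof}
Let $W=\sum_{l\in(-M,M)^d\cap\mathbb Z^d}w_l^2\ge1$. We first show that
\begin{equation}\label{eq:stable}
\|\Hk[f_0]\|_F^2\gtrsim\zeta^2WM^d,\qquad\|\Hk[f_0]\|^2\lesssim\zeta^2W .
\end{equation}

Suppose that $m\ge2$. Then $\delta\ge\ell$, so $W\le\sum_lw_l\lesssim1$, and the second bound follows from the row sums. For the first, $|f_0(X_i)|=\zeta$ whenever every coordinate of $2i$ has residue at most $(m-1)/2$ modulo $m$. This holds for at least $(M/2)^d$ indices, so the diagonal suffices.

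Suppose that $m=1$. Then $\Hk[f_0]_{ij}=\zeta\varsigma_{i+j}w_{i-j}$. Each row has squared norm at least $4^{-d}\zeta^2W$, which gives the first bound. The matrix is a tensor power, so for the second we may take $d=1$. In that case $W\asymp\min\{1+\ell/\delta,M\}$. Regard $w$ as a function of a real variable and write
\begin{equation*}
w_l=\int_0^\infty u\,w''(u)\,(1-|l|/u)_+\,du .
\end{equation*}
Here $(1-|i-j|/u)_+$ is the probability that $i$ and $j$ lie in the same cell of a randomly shifted grid of mesh $u$. Hence the matrix $(\varsigma_{i+j}(1-|i-j|/u)_+)$ is an average of block diagonal matrices, whose blocks are Hankel matrices of size at most $\min\{u+1,M\}$. The norm of a Hankel matrix is at most the supremum of its symbol. By \eqref{eq:rs},
\begin{equation*}
\|\Hk[f_0]\|\lesssim\zeta\int_0^\infty u|w''(u)|\sqrt{\min\{u+1,M\}}\,du\lesssim\zeta\sqrt W .
\end{equation*}
This proves \eqref{eq:stable}.

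For fixed $i+j$ the differences $i-j$ are distinct, so \eqref{eq:good} gives $\|\Hk[f-f_0]\|_F^2\le8^dc_1\zeta^2WM^d$. Let $Y$ be the part of the singular value decomposition of $\Hk[f]$ with singular values above $c\zeta$. Then
\begin{equation*}
\|\Hk[f_0]-Y\|_F^2\le2(8^dc_1+c^2)\zeta^2WM^d\le\tfrac12\|\Hk[f_0]\|_F^2
\end{equation*}
for small $c_0$ and $c$. By the Eckart--Young theorem, the left side is at least $\|\Hk[f_0]\|_F^2-\operatorname{rank}(Y)\|\Hk[f_0]\|^2$. With \eqref{eq:stable}, this gives $\operatorname{rank}(Y)\gtrsim M^d$.
\end{proof}

The next lemma is needed only in case (b). It shows that a large amplitude is costly whatever its prior.

\begin{lemma}\label{lem:occam}
Let $\eta>0$. There is a constant $K$ such that, whenever $N\le n$, $\ell\ge h_2$ and $a\ge n^K$,
\begin{equation*}
\Pi\big(\rho(f,f_0)\le c_0\zeta,\ |\xi|\le n\mid Z,a,\ell\big)\le2\exp(-c\,\delta^{-d}\log a).
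\end{equation*}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lattice} and Fubini's theorem, it suffices to bound, for each fixed $x_0\in U$, the probability that \eqref{eq:good} and $|\xi|\le n$ both hold. We may assume that some $\xi$ has both properties. Write $G=G(x_0)$, so that $|G|\le n$ by \eqref{eq:scales}. Put
\begin{equation*}
\varepsilon=\frac1{64\operatorname{diam}\calX},\qquad K=\frac{16}{\varepsilon},\qquad r=\ell\sqrt{2\log a},\qquad\vartheta=a^{-1/2}n^{-2}.
\end{equation*}
Since $\delta\le2\ell$, we have $\delta/r\to0$ uniformly. Partition $Z$ into groups $S$ using a grid of cubes of diameter $\varepsilon r$. Let $V_S=(V_{iz})_{z\in S}$, and let $R_S$ be the number of its singular values above $\vartheta$.

For the chosen $\xi$, \eqref{eq:rankone} gives $\Hk[f]=\sum_SV_SD_SV_S^\top$, with $D_S$ diagonal and $\|D_S\|\le an/\sqrt\eta$. Each summand is within $\vartheta^2\|D_S\|$ in operator norm of a matrix of rank at most $2R_S$. These errors sum to at most $n^{-2}/\sqrt\eta=o(\zeta)$. Lemma~\ref{lem:rank} therefore gives
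\begin{equation}\label{eq:RS}
\sum_SR_S\gtrsim\delta^{-d}.
\end{equation}
This is a property of $(Z,a,\ell,x_0)$ alone.

We now transfer \eqref{eq:RS} to the matrix $\Phi=(k(x-z))_{x\in G,z\in Z}$. Suppose that $R_S>0$. Then $V_{iz}\ge\vartheta/n$ for some $i$ and some $z\in S$, and so $|X_i-z|\le(1+\varepsilon)r$. Move from $X_i$ towards $z$ by a fraction $4\varepsilon$ of the distance, which is a displacement of at most $1/16$. Round the result to a point $y$ of $x_0+2\delta\mathbb Z^d$. Then $y\in\Omega$, and for all $z'\in S$,
\begin{equation*}
|z'-y|\le(1-4\varepsilon)(1+\varepsilon)r+\varepsilon r+o(r)\le(1-\varepsilon)r .
\end{equation*}
The points $(X_j+y)/2$ are distinct elements of $G$, and the parallelogram law gives
\begin{equation*}
V_{jz'}=\exp\Big(-\frac{|X_j-y|^2}{8\ell^2}\Big)\;k\Big(\frac{X_j+y}2-z'\Big)\;\exp\Big(\frac{|y-z'|^2}{4\ell^2}\Big).
\end{equation*}
The first factor is at most one and the last is at most $a^{(1-\varepsilon)/2}$. Hence the submatrix of $\Phi$ with columns in $S$ has at least $R_S$ singular values above $\vartheta'=a^{-1+\varepsilon/2}n^{-2}$.

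Colour the cubes with a bounded number of colours, so that distinct cubes of one colour are at least $4r$ apart. For $z,z'$ in two such cubes, $k(x-z)k(x-z')\le a^{-8}$ for all $x$. The Gram matrix of the columns of one colour is thus block diagonal, up to an error of norm $n^2a^{-8}=o(\vartheta'^2)$. Choose the colour that contributes most to \eqref{eq:RS}. It follows that $\Phi$ has at least $c\delta^{-d}$ singular values above $\vartheta'/2$.

Finally, $f|_G=a\Phi(K_Z+\eta I)^{-1/2}\xi$ and $\|K_Z+\eta I\|\le n+1$. This Gaussian vector therefore has at least $c\delta^{-d}$ independent principal coordinates with standard deviation at least $a^{\varepsilon/2}n^{-3}$. Under \eqref{eq:good}, its norm is at most $2\sqrt n$. Each of these coordinates is that small with probability at most $n^4a^{-\varepsilon/2}\le a^{-\varepsilon/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:se}]
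Take $\zeta=\max\{m_n/c_0,1/\log n\}\,n^{-1/(2+\gamma)}$, and let $B=\{\rho(f,f_0)\le c_0\zeta\}$. Then $\zeta^{-\gamma}\le n$ and $\zeta^{-\gamma}/(n\zeta^2)\to\infty$. On $B$, Lemmas~\ref{lem:lattice}, \ref{lem:spike} and \ref{lem:rank}, together with \eqref{eq:gamma} and \eqref{eq:rankone}, give
\begin{equation}\label{eq:cost}
N\gtrsim\delta^{-d},\qquad\delta^{-d}\log(n+\|f\|_k)\gtrsim\zeta^{-\gamma}.
\end{equation}
We claim that $\Pi(B)\le\exp(-c\zeta^{-\gamma})$. In case (a) this follows from \eqref{eq:cost} and the bound on $N\log(n+\|f\|_k)$ in Lemma~\ref{lem:tail}.

In case (b), discard the event that $N>n$ or $|\xi|>n$, which has probability at most $2e^{-n}$. If $a<n^K$ or $\ell<h_2$, then \eqref{eq:cost} and $\gamma\le d/s'$ give $N\gtrsim\zeta^{-\gamma}/\log n$. By (P1), this has probability at most $\exp(-c\zeta^{-\gamma})$. For the remaining values of $(Z,a,\ell)$, either no $|\xi|\le n$ leads to $B$, or \eqref{eq:cost} and \eqref{eq:rkhs} give $\delta^{-d}\log a\gtrsim\zeta^{-\gamma}$. Lemma~\ref{lem:occam} then proves the claim.

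Let $\calK=\{N=0,\ |\sigma-\sigma_0|\le\zeta\}$. Then $\Pi(\calK)\gtrsim\zeta$. Since $\|f_0\|_2\le2\zeta$, the divergence is $O(\zeta^2)$ on $\calK$. By \eqref{eq:master} with $\phi=0$,
\begin{equation*}
\E_0\Pi(B\mid\bfD)\le1/T+\exp(CTn\zeta^2-c\zeta^{-\gamma})=1/T+o(1).
\end{equation*}
Let $T\to\infty$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:vfe} and Proposition~\ref{prop:gp}}\label{app:vfe}

Write $h=h_2$ and divide $\Omega$ into $h^{-d}$ cubes $Q$ of side $h$. Let $\varphi_Q$ be the copy of $\varphi$ rescaled to $Q$. It equals one on the concentric cube $Q'$ of side $h/2$. Let $E_n$ be the event that every $Q$ contains at most $Cnh^d$ design points and every $Q'$ contains at least $cnh^d$. By (A1), \eqref{eq:scales} and Chernoff's bound, the probability of $E_n$ tends to one.

\begin{proof}[Proof of Theorem~\ref{thm:vfe}]
Take $\zeta=\max\{m_n/c_0,1/\log n\}\,n^{-s'/(2s'+d)}$, so that $h^{-d}/(n\zeta^2)\to\infty$. Let $f_0=f^{(2)}$ and $B=\{\rho(f,f_0)\le c_0\zeta\}$. Denote the exponential factor in \eqref{eq:vfe} by $\mathcal W\le1$.

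The event $N>h^{-d}/2$ has probability at most $e^{-ch^{-d}}$. Outside it, $\varphi_Q$ vanishes on $Z$ for at least half of the cubes. Such a $\varphi_Q$ is orthogonal in the RKHS to every $k(\cdot-z_i)$. The squared distance from $k(\cdot-x)$ to their span is at most $v_Z(x)$. Thus, for $x\in Q'$,
\begin{equation*}
1=\varphi_Q(x)^2\le\|\varphi_Q\|_k^2\,v_Z(x)\lesssim h^{-2\nu}v_Z(x).
\end{equation*}
On $E_n$ it follows that $\mathcal W\le\exp(-cna^2h^{2\nu})$.

For $x\in\frac34\mathbf 1+h[1/4,3/4]^d$, let $\mu_x=\sum_{j=0}^R(-1)^j\binom Rj\delta_{x+jhe_1}$, so that $\int f_0\,d\mu_x=b$. If $c_0$ is small, Lemma~\ref{lem:lattice} shows that on $B$ we have $\int f\,d\mu_x\ge b/2$ for at least half of these $x$. Given $(Z,a)$, the variable $\int f\,d\mu_x$ is centred Gaussian. By Lemma~\ref{lem:local}, its variance is at most $a^2\int k*\mu_x\,d\mu_x\lesssim a^2h^{2\nu}$. Fubini's theorem gives
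\begin{equation*}
\Pi(B\mid Z,a)\le2\exp\big(-cb^2/(a^2h^{2\nu})\big).
\end{equation*}
Since $nu+b^2/u\ge2\sqrt n\,b$ for all $u>0$, we obtain on $E_n$
\begin{equation*}
\int_B\mathcal W\,d\Pi\le e^{-ch^{-d}}+2\exp\big(-c\sqrt{n\zeta^2h^{-d}}\big).
\end{equation*}
The right side is $o(e^{-Cn\zeta^2})$ for every $C$. The left side is the conditional expectation, given the design, of the numerator $\int_B\mathcal W\Lambda_\theta\,d\Pi$ of $\Pi^V(B\mid\bfD)$.

For the denominator, take $\calK=\{N=0,\ a\le n^{-1/2},\ |\sigma-\sigma_0|\le\zeta\}$. Then $\Pi(\calK)\gtrsim1/n$. On $\calK$ we have $\mathcal W\gtrsim1$, and the divergence is $O(\zeta^2)$. By \eqref{eq:evidence}, the denominator is at least $e^{-CTn\zeta^2}$ with probability at least $1-1/T$. Hence $\E_0\Pi^V(B\mid\bfD)\le1/T+o(1)$ for every $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gp}]
Take $\zeta=n^{-s'/(2s'+d)}$, so that $1/(nh^d)\asymp\zeta^2$. Let $f$ be a posterior draw. The posterior mean is $\sum_iw_i(x)y_i$, with weights that depend only on the design. Given the design, $f(x)$ is therefore Gaussian, with mean $\sum_iw_i(x)f_0(x_i)$ and variance at least $\sigma_0^2\sum_iw_i(x)^2$.

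Let $x\in Q'$. On $E_n$, the Cauchy--Schwarz inequality shows that one of the following holds:
\begin{equation*}
\text{(i)}\ \ \sum_iw_i(x)\varphi_Q(x_i)\le\tfrac12,\qquad\qquad\text{(ii)}\ \ \sum_iw_i(x)^2\ge c\zeta^2 .
\end{equation*}
Hence either (ii) has probability at least $1/4$ on average over $\bigcup Q'$, or (i) has probability at least $1/4$ on average over some single $Q'$.

In the first case take $f_0=0$. Then $|f(x)|\ge c\zeta$ with probability at least $1/8$ on average over $\bigcup Q'$. In the second take $f_0=b\varphi_Q$. Then $|f(x)-f_0(x)|\ge b/2$ with probability at least $1/8$ on average over $Q'$. In both cases, with probability at least $1/16$, the inequality holds on at least a fraction $1/16$ of the set. Since $b^2h^d=\zeta^2$, this gives $\rho(f,f_0)\gtrsim\zeta$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
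\item Agapiou, S. and Castillo, I. (2024). Heavy-tailed Bayesian nonparametric adaptation. \emph{Annals of Statistics} 52.
\item Agapiou, S. and Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. \emph{Bernoulli} 30.
\item Balister, P. (2019). Bounds on Rudin--Shapiro polynomials of arbitrary degree. Preprint.
\item Banerjee, S., Gelfand, A. E., Finley, A. O. and Sang, H. (2008). Gaussian predictive process models for large spatial data sets. \emph{Journal of the Royal Statistical Society B} 70.
\item Bauer, M., van der Wilk, M. and Rasmussen, C. E. (2016). Understanding probabilistic sparse Gaussian process approximations. \emph{NeurIPS}.
\item Burt, D. R., Rasmussen, C. E. and van der Wilk, M. (2020). Convergence of sparse variational inference in Gaussian processes regression. \emph{JMLR} 21.
\item Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electronic Journal of Statistics} 2.
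\item de Jonge, R. and van Zanten, J. H. (2010). Adaptive nonparametric Bayesian inference using location-scale mixture priors. \emph{Annals of Statistics} 38.
\item DeVore, R. and Ron, A. (2010). Approximation using scattered shifts of a multivariate function. \emph{Transactions of the AMS} 362.
\item Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. \emph{Annals of Statistics} 26.
\item Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics} 28.
\item Guhaniyogi, R., Finley, A. O., Banerjee, S. and Gelfand, A. E. (2011). Adaptive Gaussian predictive process models for large spatial datasets. \emph{Environmetrics} 22.
\item Hangelbroek, T. and Ron, A. (2010). Nonlinear approximation using Gaussian kernels. \emph{Journal of Functional Analysis} 259.
\item Hensman, J., Matthews, A., Filippone, M. and Ghahramani, Z. (2015). MCMC for variationally sparse Gaussian processes. \emph{NeurIPS}.
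\item Lee, K. and Lee, J. (2022). Asymptotic properties for Bayesian neural network in Besov space. \emph{NeurIPS}.
\item Ma, Y., Wu, Y. and Yang, P. (2025). On the best approximation by finite Gaussian mixtures. \emph{IEEE Transactions on Information Theory}.
\item Nieman, D., Szab\'o, B. and van Zanten, H. (2022). Contraction rates for sparse variational approximations in Gaussian process regression. \emph{JMLR} 23.
\item Oh, J., Park, S. and Lee, J. (2026). Posterior contraction of L\'evy adaptive B-spline regression in Besov spaces. arXiv:2605.19610.
\item Qui\~nonero-Candela, J. and Rasmussen, C. E. (2005). A unifying view of sparse approximate Gaussian process regression. \emph{JMLR} 6.
\item Ro\v{c}kov\'a, V. and Rousseau, J. (2024). Ideal Bayesian spatial adaptation. \emph{JASA} 119.
\item Rossi, S., Heinonen, M., Bonilla, E. V., Shen, Z. and Filippone, M. (2021). Sparse Gaussian processes revisited: Bayesian approaches to inducing-variable approximations. \emph{AISTATS}.
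\item Rudi, A., Camoriano, R. and Rosasco, L. (2015). Less is more: Nystr\"om computational regularization. \emph{NeurIPS}.
\item Snelson, E. and Ghahramani, Z. (2006). Sparse Gaussian processes using pseudo-inputs. \emph{NeurIPS} 18.
\item Szab\'o, B., Hadji, A. and van der Vaart, A. (2023). Adaptation using spatially distributed Gaussian processes. arXiv:2312.14130.
\item Titsias, M. (2009). Variational learning of inducing variables in sparse Gaussian processes. \emph{AISTATS}.
\item Triebel, H. (1983). \emph{Theory of Function Spaces}. Birkh\"auser.
\item Triebel, H. (2006). \emph{Theory of Function Spaces III}. Birkh\"auser.
\item Uhrenholt, A. K., Charvet, V. and Jensen, B. S. (2021). Probabilistic selection of inducing points in sparse Gaussian processes. \emph{UAI}.
\end{list}}

\end{document}
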